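# Strategy-Aware Contextual Bandits with Policy-Aware Arrivals: Two Actions Are Already Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In the strategy-aware contextual bandit problem of Harris, Podimata, and Wu, a decision maker publishes a map from contexts to actions, an agent moves their context by at most $\delta$, and only the reward of the assigned action is observed. For i.i.d. agents, sublinear strategic regret is attainable with two actions and can be unattainable with three. We ask what remains of the two-action guarantee when *who arrives* may depend on the published policy. Fix a dimension $d\ge2$ and a budget $0<\delta\le1/4$, with types and parameters in the unit ball. We show that the minimax strategic regret over $T$ rounds is $\Theta(\delta T)$, even without noise. If the action that agents dislike is known to pay zero, the rate depends on the shape of the noise. It is $\Theta(\delta T)$ for binary rewards and $\Theta(\delta T(\log\log T/\log T)^2)$ for Gaussian noise of known variance. Without noise it is $\tilde\Theta(T^{(d-3)/(d-1)})$, for $d\ge5$ and worst-case tie-breaking by the agents. In the absence of manipulation, all of these problems admit $\tilde O(d\sqrt T)$ regret.

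## 1 Introduction

Publishing a decision rule changes what applicants report, and it also changes who applies. A borrower who can see that a loan would be refused, for example, may go elsewhere.

Harris, Podimata, and Wu [7] model the first effect as a contextual bandit problem. With two actions, a shifted hyperplane undoes manipulation exactly, and an explore-first algorithm learns it with $\tilde O(T^{2/3})$ strategic regret. With three actions, they give an instance on which every linear policy errs. Their protocol announces the policy before the agent arrives, but their positive result takes arrivals to be i.i.d. Ordinary linear contextual bandits need no such assumption, so one might hope to remove it.

We show that it cannot be removed, and we determine the cost. Our contributions are: (1) With two actions and *policy-aware* arrivals, every algorithm has linear strategic regret. In the plane, self-selection from a fixed pool of four types is enough. (2) In the *one-sided* problem, where rejection is known to pay zero, Gaussian noise permits sublinear regret, but no rate of the form $T^{1-c}$. We find the rate up to an absolute constant. (3) In the noiseless one-sided problem, we find the optimal exponent for every $d\ge5$.

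| Reward of rejection | Noise | Minimax strategic regret | Tie-breaking in the lower bound |
|---|---|---|---|
| unknown | none, Gaussian, or binary | $\Theta(\delta T)$ | any fixed rule |
| zero | binary | $\Theta(\delta T)$ | least effort |
| zero | Gaussian, known variance | $\Theta\big(\delta T(\frac{\log\log T}{\log T})^2\big)$ | least effort |
| zero | none ($d\ge5$) | $\tilde\Theta\big(T^{(d-3)/(d-1)}\big)$ | worst case |

In the table, $d$, $\delta$, and the variance are fixed as $T\to\infty$. The lower bounds allow nonlinear policies and randomized algorithms. Every instance has a zero-regret policy, so the difficulty lies entirely in learning one.

## 2 Related Work

**Strategic learning.** The closest work is the follow-up [8] to [7], which focuses on the one-sided problem and describes extensions to bandit feedback. It obtains $\tilde O(\sqrt T)$ regret for i.i.d. types whose density is bounded below, and $\tilde O(T^{(d+1)/(d+2)})$ against an oblivious adversary. Our results separate policy-aware arrivals from both settings. Harris et al. [6] characterize when a zero-regret policy exists. Horowitz et al. [9] study self-selection in response to a classifier, without feature manipulation.

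When every label is revealed, the Strategic Perceptron [2] makes finitely many mistakes on arbitrary sequences with a margin. On manipulation graphs, Ahmadi, Blum, and Yang [3] and Hutton, Melrod, and Shao [10] prove lower bounds by punishing some classifiers with uninformative agents and letting the others rule out one hypothesis at a time. Theorem 6.1 is a Euclidean version of that idea in which rewards must also be matched. In the protocol of [10], the adversary chooses the agent before the classifier is sampled.

**Contextual bandits.** For $\delta=0$, optimism gives $\tilde O(d\sqrt T)$ regret for adaptively chosen contexts and sub-Gaussian noise [1]. Its policy is determined by the history, so this covers policy-aware arrivals. Chase and Mehalel [5] give a deterministic learner for one-sided feedback that raises the weights of hypotheses whose advice to accept was ignored. Algorithm 2 adapts their rule.

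**Moment matching.** Moment-matched priors and unbiased estimates of polynomials of a Gaussian mean are classical tools for nonsmooth functionals [11, 4]. The factor $\log\log T/\log T$ has the same origin here as in Cai and Low [4]. What is new is that manipulation forces this estimation problem on every policy.

## 3 Model and Preliminaries

We use the two-action model of [7]. Agents prefer action 2 (*accept*) to action 1 (*reject*). Private types $\mathbf x_t$ and unknown parameters $\boldsymbol\theta_1,\boldsymbol\theta_2$ lie in the Euclidean unit ball of $\mathbb R^d$, while reports may lie anywhere in $\mathbb R^d$. Throughout, $d\ge2$ and $0<\delta\le1/4$, and $d,\delta,T$ are known. We write $B(\mathbf x,r)$ for a closed ball and $\mathbf x[j]$ for a coordinate.

A policy is a closed set $A\subseteq\mathbb R^d$ of accepted reports. Closedness ensures that a cheapest successful manipulation exists.

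> **Interaction protocol: policy-aware arrivals.** For $t=1,\dots,T$:
>
> 1. The decision maker publishes $A_t$, possibly chosen at random.
> 2. An arrival rule draws $\mathbf x_t$. The rule may depend on the parameters, the history, and $A_t$.
> 3. The agent reports $\mathbf x_t'$. The action is $a_t=2$ if $\mathbf x_t'\in A_t$, and $a_t=1$ otherwise.
> 4. The decision maker observes $\mathbf x_t'$ and a reward $r_t$.

**Assumption 3.1** (Rewards). *Given everything before step 4, the reward has mean $\mu_t=\langle\boldsymbol\theta_{a_t},\mathbf x_t\rangle$. It follows one of three known noise models: noiseless ($r_t=\mu_t$), Gaussian ($r_t\sim N(\mu_t,\sigma^2)$ with known $\sigma>0$), or binary ($r_t\in\{-1,1\}$).*

**Assumption 3.2** (Best response). *If $\mathbf x\in A$ or $A\cap B(\mathbf x,\delta)=\emptyset$, an agent of type $\mathbf x$ reports $\mathbf x$. Otherwise they report some point of $A\cap B(\mathbf x,\delta)$.*

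As in [7], the choice of that point is unrestricted. Agents who choose a nearest point, as in [8], use *least-effort* tie-breaking. Call a type *accepted* if it receives action 2. Rejected types report truthfully, and if $\mathbf p\in A$, then every type in $B(\mathbf p,\delta)$ is accepted.

**Definition 3.3** (Strategic regret). *Let $\mathrm{reg}_t=\max_a\langle\boldsymbol\theta_a,\mathbf x_t\rangle-\mu_t$. The minimax regret $\mathcal R_2(T)$ is the infimum over algorithms of the supremum of $\mathbb E\sum_t\mathrm{reg}_t$ over parameters, arrival rules, and tie-breaking. The one-sided minimax regret $\mathcal R_1(T)\le\mathcal R_2(T)$ is defined with $\boldsymbol\theta_1=\mathbf 0$, in which case we write $\boldsymbol\theta=\boldsymbol\theta_2$.*

If the parameters are known, the shifted halfspace $\{\mathbf x':\langle\boldsymbol\theta_2-\boldsymbol\theta_1,\mathbf x'\rangle\ge\delta\|\boldsymbol\theta_2-\boldsymbol\theta_1\|\}$ has zero regret on every type [7, Proposition 4.2].

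## 4 Linear strategic regret for two actions

We begin with the case in which both parameters are unknown.

**Theorem 4.1.** *In each noise model, $\mathcal R_2(T)\ge\delta T/6$, and this holds under any fixed tie-breaking rule. For fixed $d,\delta,\sigma$, we also have $\mathcal R_2(T)\le(2+o(1))\delta T$.*

*Proof Sketch.* In the three-action example of [7], the types that deserve the preferred action form a wedge, and admitting a type near its tip also admits types outside it. We replace the two less preferred actions by two *candidate values* of $\boldsymbol\theta_1$. These can be distinguished only by rejecting a type off the axis of the wedge. Such types arrive only when they will be accepted.

*Proof.* The upper bound is proved in Appendix A. For the lower bound, consider two instances with $\boldsymbol\theta_2=\mathbf 0$ and
$$\boldsymbol\theta_1=\boldsymbol\phi^\pm:=-\tfrac12\mathbf e_1\pm\tfrac{\sqrt3}2\mathbf e_2 .$$
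Let $\mathbf g=\frac\delta3\mathbf e_1$. Both instances use the following arrival rule.

If $\mathbf g$ is rejected, send $\mathbf g$. In both instances the mean reward is $-\delta/6$ and the regret is $\delta/6$.

Otherwise, pick $\mathbf p\in A_t\cap B(\mathbf g,\delta)$, and send one of $\mathbf y^\pm=\mathbf p+\delta\boldsymbol\phi^\pm$ according to a fair coin. Both types have norm at most $7\delta/3<1$. Both are accepted, so the mean reward is zero. Averaged over the coin and the two instances, the regret is at least
$$\tfrac14\big(\langle\boldsymbol\phi^+,\mathbf y^+\rangle+\langle\boldsymbol\phi^-,\mathbf y^-\rangle\big)=\tfrac14(2\delta-\mathbf p[1])\ge\tfrac14\big(2\delta-\tfrac{4\delta}3\big)=\tfrac\delta6 .$$

The interaction has the same law in both instances, so their expected regrets average at least $\delta T/6$. $\square$

The failure also occurs without an adversary. Suppose candidates are drawn i.i.d. from a pool until one applies, and that this applicant is the agent of the round. Some types always apply. The others face an application cost and apply only if they would be accepted.

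**Proposition 4.2.** *For $d=2$, there is a uniform pool of four types, two of which always apply, on which every algorithm has expected regret at least $\delta T/24$ for some parameters. This holds in each noise model and under any fixed tie-breaking rule.*

The proof is in Appendix A. Without manipulation, the algorithm of [1] has $\tilde O(\sqrt T)$ regret on the same pool.

## 5 Barely sublinear strategic regret for one-sided rewards

Theorem 4.1 hides the parameter of the action that is not taken. In the one-sided problem, every wrongly accepted agent produces a reward with negative mean. However, such agents can share a report with profitable ones, so the decision maker sees only a mixture.

**Theorem 5.1.** *With binary rewards, $\mathcal R_1(T)\ge\delta T/1920$. With Gaussian noise, for fixed $d,\delta,\sigma$ and large $T$,*
$$\frac{1}{20000}\,\delta T\Big(\frac{\log\log T}{\log T}\Big)^2\le\mathcal R_1(T)\le(2+o(1))\,\delta T\Big(\frac{\log\log T}{\log T}\Big)^2 .$$
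*Both lower bounds hold under least-effort tie-breaking.*

The matching upper bound for binary rewards is Theorem 4.1.

*Proof Sketch.* We use two parameters at distance about $\delta/k^2$. Any policy either errs on an uninformative type, or pools a segment of types along which the mean reward varies by order $\delta$. On that segment, we can hide a constant fraction of wrongly accepted agents while matching $k$ moments of the mean reward. Detecting them under Gaussian noise takes $k^{\Omega(k)}$ rounds.

*Proof of the lower bounds.* Let $\mathbf g=\frac14\mathbf e_2$. We use two lemmas, proved in Appendix B.

**Lemma 5.2.** *If $A$ accepts the type $\mathbf g$, then it accepts a type $\mathbf x$ with*
$$\|\mathbf x\|\le\tfrac34,\qquad \mathbf x[1]\le0,\qquad \mathbf x[2]\ge\tfrac18,\qquad 0\le\mathbf x[1]+\mathbf x[2]\le\tfrac12$$
*that has the following property. If $\mathbf x[1]+\mathbf x[2]>0$, there is a unit vector $\mathbf u$ with $\mathbf u[1]\ge1/\sqrt{17}$ such that $\mathbf p=\mathbf x+\delta\mathbf u$ is the unique nearest point of $A$ to every point of the segment $[\mathbf x,\mathbf p]$.*

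**Lemma 5.3.** *Let $k\ge1$ be an integer and $0<\xi\le W/(4k^2)$. There are distributions $G_+$ on $[0,W]$ and $G_-$ on $[-\xi,W]$ with the same first $k$ moments and $G_-(\{-\xi\})\ge2/3$. With $b=W^2/\sigma^2$, they satisfy*
$$\mathrm{TV}\big(G_+*N(0,\sigma^2),\,G_-*N(0,\sigma^2)\big)^2\le e^b\,b^{k+1}/(k+1)!.$$

Set $W=\delta/20$ and $\gamma=W/(2k^2)\le1/160$. The two instances are
$$\boldsymbol\theta^\pm=\tfrac12\big(\mathbf e_1\pm\gamma(\mathbf e_1+\mathbf e_2)\big).$$

**Case 1: $\mathbf g$ is rejected.** Send $\mathbf g$. The observation has the same law in both instances, and the regret under $\boldsymbol\theta^+$ is $\gamma/8$.

**Case 2: $\mathbf g$ is accepted.** Take $\mathbf x$ from Lemma 5.2, and put $m=\langle\boldsymbol\theta^+,\mathbf x\rangle$ and $\xi=\gamma(\mathbf x[1]+\mathbf x[2])\le W/(4k^2)$. Then
$$\langle\boldsymbol\theta^-,\mathbf x\rangle=m-\xi=\tfrac12\big((1-\gamma)\mathbf x[1]-\gamma\,\mathbf x[2]\big)\le-\gamma/16 .$$
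If $\xi=0$, send $\mathbf x$ with the same report in both instances. The observations again have the same law.

If $\xi>0$, every type in $[\mathbf x,\mathbf p]$ lies in the unit ball and reports $\mathbf p$. Moreover,
$$\langle\boldsymbol\theta^\pm,\mathbf u\rangle\ge\tfrac12\big(17^{-1/2}-\sqrt2\gamma\big)\ge\tfrac1{10}.$$
So the segment realizes every mean in $m+[0,W]$ under $\boldsymbol\theta^+$, and every mean in $m+[-\xi,W]$ under $\boldsymbol\theta^-$. In instance $\pm$, draw $U\sim G_\pm$ and send the type on the segment whose mean is $m+U$.

For either value of $\xi$, instance $-$ sends $\mathbf x$ with probability at least $2/3$. Its expected regret in Case 2 is therefore at least $\gamma/24$.

Let $\Delta$ bound the total variation distance between the two laws of one observation, for any given policy. By coupling round by round, the two transcripts are within $T\Delta$ in total variation. If $N$ counts the rounds in Case 2, the two expected regrets sum to at least
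$$\tfrac\gamma{24}\big(\mathbb E_+[T-N]+\mathbb E_-[N]\big)\ge\tfrac{\gamma T}{24}(1-T\Delta).$$
Hence $\mathcal R_1(T)\ge(1-T\Delta)\,\delta T/(1920k^2)$.

A binary reward's law is determined by its mean, so $k=1$ gives $\Delta=0$. For Gaussian noise, take $k=\lceil3\log T/\log\log T\rceil$. Then $k!=T^{3+o(1)}$, and Lemma 5.3 gives $\Delta\le T^{-3/2+o(1)}$. $\square$

The upper bound comes from a matching polynomial test. Let $C_k$ be the Chebyshev polynomial of degree $k$, where $k$ is now the largest even integer at most $\log T/\log\log T$. With $\zeta\sim N(0,1)$ and $i=\sqrt{-1}$, define
$$\eta=\log^{-3}T,\qquad W=2\delta+2\eta,\qquad V=\Big(3+\frac{4(2+\sigma\sqrt{2k})}W\Big)^k,$$
$$P(v)=\frac W{2k^2}\Big(C_k\big(1-\tfrac{2v}W\big)-1\Big),\qquad \psi(y)=\mathbb E\,P(y+i\sigma\zeta).$$

> **ALGORITHM 1: Optimism with a polynomial test**
>
> Start with an $\eta$-net $H$ of the unit ball, and give each $\mathbf h\in H$ a total of zero. In each round:
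>
> 1. Accept the reports $\mathbf x'$ for which some surviving $\mathbf h$ has $\langle\mathbf h,\mathbf x'\rangle\ge\delta\|\mathbf h\|$.
> 2. After an acceptance, choose the first such $\mathbf h_t$ in a fixed order. Set $\ell_t=\langle\mathbf h_t,\mathbf x_t'\rangle-\delta\|\mathbf h_t\|-\eta$.
> 3. Add $\psi(r_t-\ell_t)$ to the total of $\mathbf h_t$. Delete $\mathbf h_t$ if its total exceeds $V\sqrt T\log^2T$.

Here $\ell_t$ is the smallest mean reward that $\mathbf h_t$ considers possible given the report. The score $\psi$ detects means below $\ell_t$ even when they are mixed with larger ones. The analysis is in Appendix B.3.

## 6 The optimal exponent for noiseless one-sided rewards

Without noise, every wrong acceptance is noticed immediately. The dimension then becomes the obstacle. The next lower bound uses the freedom in Assumption 3.2, since its agents need not exert least effort.

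**Theorem 6.1.** *In each noise model, for all $T$ and all $d\ge2$,*
$$\mathcal R_1(T)\ge\frac{\delta T}{1024}\,(2T)^{-2/(d-1)}.$$

In particular, regret is at least $\delta T/4096$ whenever $T\le2^{d-2}$. So the upper bound in Theorem 5.1 cannot hold uniformly in $d$.

*Proof.* Let $\alpha=\frac14(2T)^{-1/(d-1)}$ and $\xi=\delta\alpha^2/16$. By a volume argument, the ball of radius $1/2$ in $\mathbb R^{d-1}$ contains $2T$ points $\mathbf v$ at pairwise distance at least $2\alpha$. Each defines an instance through
$$\mathbf w=\big(\sqrt{1-\|\mathbf v\|^2},\,\mathbf v\big),\qquad\boldsymbol\theta=\mathbf w/(2\mathbf w[1]).$$
All instances have $\boldsymbol\theta[1]=1/2$ and $1/2\le\|\boldsymbol\theta\|\le1$.

Let $\mathbf g=\xi\mathbf e_1$. If $\mathbf g$ is rejected, send $\mathbf g$. Otherwise, if $-\mathbf g$ is accepted, send $-\mathbf g$ with a fixed best response. Either round costs $\xi/2$, and its observation has the same law in all instances.

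In the remaining case, there is $\mathbf p\in A_t\cap B(\mathbf g,\delta)$, and $A_t$ is disjoint from $B(-\mathbf g,\delta)$. In particular $\mathbf p\ne\mathbf 0$. Call an instance *exceptional* in this round if $\|\mathbf w-\mathbf p/\|\mathbf p\|\|<\alpha$. At most one instance is exceptional, and it sends an arbitrary type. For every other instance,
$$\langle\mathbf w,\mathbf p-\delta\mathbf w\rangle\le(\delta+\xi)(1-\alpha^2/2)-\delta\le-7\xi .$$
Thus $\mathbf z=\frac34\mathbf g+\frac14(\mathbf p-\delta\mathbf w)$ has $\langle\mathbf w,\mathbf z\rangle\le-\xi$, and so $\langle\boldsymbol\theta,\mathbf z\rangle\le-\xi/2$. Some $\mathbf y\in[\mathbf g,\mathbf z]$ therefore has $\langle\boldsymbol\theta,\mathbf y\rangle=-\xi/2$.

By convexity, $\mathbf y\in B(\mathbf p,\delta)$. Also $\|\mathbf y+\mathbf g\|\le2\xi+\delta/2\le\delta$, so $\mathbf y\notin A_t$. Send $\mathbf y$ and let it report $\mathbf p$. All non-exceptional instances produce the same report, the same mean reward, and regret $\xi/2$.

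Fix the randomness of the algorithm and of the noise, and run the algorithm on these common observations. At most $T$ instances are ever exceptional in this run. Each of the others produces exactly this run and has regret $\xi T/2$. The average regret over the $2T$ instances is thus at least $\xi T/4$, which is the stated bound. $\square$

**Theorem 6.2.** *In the noiseless model, for fixed $d\ge5$ and $\delta$, Algorithm 2 shows that*
$$\mathcal R_1(T)=O\big(T^{(d-3)/(d-1)}\log T\big).$$

> **ALGORITHM 2: Optimism near the origin, weighted voting elsewhere**
>
> Let $\xi=T^{-2/(d-1)}$ and $\lambda=1/(\xi T)$. Start with a smallest $(\xi/2)$-net of the unit sphere, of size $Q$, and give each member weight 1. A surviving $\mathbf h$ *certifies* a report $\mathbf p$ if $\langle\mathbf h,\mathbf p\rangle\ge\delta$. In each round:
>
> 1. Accept $\mathbf p$ if it is *short* (it has a certifier and $\|\mathbf p\|^2\le\delta^2+\xi$) or *heavy* (its certifiers have total weight at least $Q$).
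> 2. After rejecting $\mathbf x$ with $\|\mathbf x\|>\sqrt\xi$, multiply the weight of each surviving $\mathbf h$ with $\langle\mathbf h,\mathbf x\rangle\ge\xi$ by $1+\lambda\langle\mathbf h,\mathbf x\rangle$.
> 3. After accepting $\mathbf p$ with reward $-\rho\le-\xi$, delete every $\mathbf h$ with $\langle\mathbf h,\mathbf p\rangle>\delta-\rho/2$.

In [5], a rejection implies that the hypotheses in favor of accepting have small total weight. This fails here, because different hypotheses expect the same agent to make different reports. Appendix C replaces that step with an average over the directions in which the agent could move.

## 7 Conclusions and future research

The two-action guarantee of [7] does not extend to arrivals that respond to the published policy. Uncertainty about one action then has the same effect as a third action. Knowing that rejection pays zero helps by an amount that depends on the shape of the noise.

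Several questions remain. We have not determined the noiseless rate for $d\le4$ or for least-effort agents. Our algorithms use nets and are not efficient in $d$. Finally, each published policy here is a deterministic map, as in [7], and our lower bounds do not cover lotteries. If the acceptance probability were strictly increasing in $\langle\mathbf w,\mathbf x'\rangle$ for a unit vector $\mathbf w$, every agent would report $\mathbf x+\delta\mathbf w$ and so reveal their type. It would be interesting to know how little randomization of this kind suffices.

## A Proofs from Section 4

### A.1 Proof of the upper bound in Theorem 4.1

Both this proof and Algorithm 1 use the following procedure on a finite set $H$. In each round, at most one surviving $h_t$ is selected, based on the history and the report. A score $Z_t$ is added to its total, with $Z_t=0$ if none is selected. A hypothesis is deleted once its total exceeds $\tau=V\sqrt T\log^2T$. If none survives, everyone is rejected.

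Let $\mathcal G_t$ contain everything up to and including $\mathbf x_t$ and $\mathbf x_t'$, and let $z_t=\mathbb E[Z_t\mid\mathcal G_t]$.

**Lemma A.1.** *Suppose $T\ge3$, $\mathbb E[Z_t^2\mid\mathcal G_t]\le V^2$, and $z_t\le0$ whenever $h_t=h^*$. Then $h^*$ is deleted with probability at most $\log^{-4}T$, and $\mathbb E\sum_tz_t\le2|H|\tau$.*

*Proof.* The total of $h^*$ is at most the martingale $\sum_t(Z_t-z_t)\mathbf 1\{h_t=h^*\}$, whose variance is at most $V^2T$. Kolmogorov's maximal inequality gives the first claim. Every final total is at most $\tau+\max_t|Z_t|$, and $\mathbb E\max_t|Z_t|\le V\sqrt T\le\tau$. Summing over $H$ gives the second. $\square$

Let $\eta=1/\log T$. Let $H$ consist of all pairs $h=(\mathbf h_1,\mathbf h_2)$ from an $\eta$-net of the unit ball, so that $|H|\le(3/\eta)^{2d}$. Let $h^*$ be within $\eta$ of $(\boldsymbol\theta_1,\boldsymbol\theta_2)$ in each component.

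On report $\mathbf x'$, choose the surviving $h$ and the action $a$ that maximize $\langle\mathbf h_a,\mathbf x'\rangle$, with ties going to acceptance. This policy is closed. Write $M_t$ for the maximum, and give the maximizer the score $Z_t=M_t-r_t-\delta-\eta$. Then $|z_t|\le3$ for large $T$, and $V$ can be taken constant.

For each action $a$,
$$|\langle\mathbf h_a^*,\mathbf x_t'\rangle-\langle\boldsymbol\theta_a,\mathbf x_t\rangle|\le\delta+\eta .$$
Hence $z_t\le0$ when $h^*$ is selected. Also, while $h^*$ survives,
$$\mathrm{reg}_t\le M_t+\delta+\eta-\mu_t=z_t+2\delta+2\eta .$$
In every round, $\mathrm{reg}_t\le z_t+5$. By Lemma A.1, the expected regret is at most $2(\delta+\eta)T+5T\log^{-4}T+2|H|\tau=2\delta T+o(T)$. $\square$

### A.2 Proof of Proposition 4.2

Keep the two instances and the type $\mathbf g$ from Theorem 4.1. Let $\mathbf u_0=(-1,0)$ and $\mathbf u_\pm=(\frac12,\pm\frac{\sqrt3}2)$. The pool consists of $\mathbf g$ and the three types $\mathbf y_j=\mathbf g+\delta\mathbf u_j$. The types $\mathbf g$ and $\mathbf y_0$ always apply.

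These two types have the same mean rewards in both instances. The types $\mathbf y_\pm$ appear only when accepted, and then have mean reward zero. So the interaction has the same law in both instances.

Each type willing to apply arrives with probability at least $1/4$. If $\mathbf g$ is rejected, the expected regret of the round is at least $\frac14\cdot\frac\delta6$.

Otherwise $\mathbf g+\mathbf v\in A_t$ for some $\|\mathbf v\|\le\delta$. Some $j$ has $\langle\mathbf u_j,\mathbf v\rangle\ge\|\mathbf v\|/2$, and then
$$\|\mathbf v-\delta\mathbf u_j\|^2\le\|\mathbf v\|^2-\delta\|\mathbf v\|+\delta^2\le\delta^2 .$$
So $\mathbf y_j$ is accepted. In at least one instance, $\langle\boldsymbol\theta_1,\mathbf y_j\rangle=\delta/3$. The regret averaged over the two instances is therefore at least $\frac12\cdot\frac14\cdot\frac\delta3=\frac\delta{24}$. $\square$

## B Proofs from Section 5

### B.1 Proof of Lemma 5.2

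Let $\rho(\mathbf x)^2=\sum_{j\ge2}(\mathbf x[j]-\mathbf g[j])^2$, and define
$$\Phi(\mathbf x)=\mathbf x[1]+8\rho(\mathbf x)^2,\qquad K=\{\mathbf x:\Phi(\mathbf x)\le0,\ \mathbf x[1]+\mathbf x[2]\ge0\}.$$
On $K$ we have $8\rho^2\le-\mathbf x[1]\le\mathbf x[2]\le\frac14+\rho$, which gives $\rho\le\frac14$. Also $8(\mathbf x[2]-\frac14)^2\le\mathbf x[2]$, which gives $\mathbf x[2]\in[\frac18,\frac12]$. Hence $\mathbf x[1]\in[-\frac12,0]$ and $\|\mathbf x\|\le1/\sqrt2$, so every point of $K$ satisfies the displayed inequalities of the lemma. On $K$, the gradient $\nabla\Phi$ has first coordinate 1 and norm at most $\sqrt{17}$.

The accepted types in $K$ form a compact set containing $\mathbf g$. Let $\mathbf x$ minimize $\Phi$ on this set, and suppose $\mathbf x[1]+\mathbf x[2]>0$. Take any $\mathbf p\in A\cap B(\mathbf x,\delta)$.

We claim that $\mathbf x$ minimizes $\Phi$ on $B(\mathbf p,\delta)$. If some $\mathbf y$ in this ball had $\Phi(\mathbf y)<\Phi(\mathbf x)$, then by convexity a short step from $\mathbf x$ toward $\mathbf y$ would decrease $\Phi$. The new point would lie in $K\cap B(\mathbf p,\delta)$ and so be accepted, contradicting the choice of $\mathbf x$.

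Since $\nabla\Phi(\mathbf x)\ne\mathbf 0$, first-order optimality forces $\mathbf p=\mathbf x+\delta\mathbf u$ with $\mathbf u=\nabla\Phi(\mathbf x)/\|\nabla\Phi(\mathbf x)\|$. As $\mathbf p$ was arbitrary, $A\cap B(\mathbf x,\delta)=\{\mathbf p\}$. For $s\in[0,\delta]$, the ball $B(\mathbf x+s\mathbf u,\delta-s)$ contains $\mathbf p$ and lies inside $B(\mathbf x,\delta)$. So $\mathbf p$ is the unique nearest point of $A$ to $\mathbf x+s\mathbf u$. $\square$

### B.2 Proof of Lemma 5.3

Let $v_j=\frac W2(1-\cos(j\pi/k))$ for $j=0,\dots,k$. By Lagrange interpolation, every polynomial $f$ of degree at most $k$ satisfies
$$f(-\xi)=\sum_jc_jf(v_j),\qquad c_j=\prod_{l\ne j}\frac{-\xi-v_l}{v_j-v_l}.$$
The sign of $c_j$ is $(-1)^j$, and $\sum_jc_j=1$. Taking $f(v)=C_k(1-2v/W)$, for which $f(v_j)=(-1)^j$, gives
$$M:=\sum_j|c_j|=C_k(1+2\xi/W)\le\cosh\big(2k\sqrt{\xi/W}\big)\le\cosh1<2 .$$

Let $G_+$ put mass $2c_j/(M+1)$ on $v_j$ for even $j$. Let $G_-$ put mass $2|c_j|/(M+1)$ on $v_j$ for odd $j$, and mass $2/(M+1)\ge2/3$ on $-\xi$. Both are probability distributions, and the interpolation identity matches their first $k$ moments.

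Let $f_\pm$ be the density of $G_\pm*N(0,\sigma^2)$ relative to $N(0,\sigma^2)$. In $L^2(N(0,\sigma^2))$, the likelihood ratios of $N(u,\sigma^2)$ and $N(u',\sigma^2)$ have inner product $e^{uu'/\sigma^2}$. Expanding the exponential gives
$$4\,\mathrm{TV}^2\le\|f_+-f_-\|^2=\sum_{j>k}\frac{(\mathbb E_{G_+}U^j-\mathbb E_{G_-}U^j)^2}{\sigma^{2j}j!}\le4\sum_{j>k}\frac{b^j}{j!}\le\frac{4e^bb^{k+1}}{(k+1)!}.\qquad\square$$

### B.3 Proof of the upper bound in Theorem 5.1

**The polynomial.** On $[0,W]$ we have $-W/k^2\le P\le0$. For $v>W$ we have $P(v)\ge0$, because $k$ is even. For $v<0$, the inequality $C_k(1+y)\ge1+k^2y$ for $y\ge0$ gives $P(v)\ge-v$. Thus
$$\max(-v,0)\le P(v)+W/k^2\qquad\text{for all }v\in\mathbb R.\tag{1}$$

**The score.** The polynomial $\psi$ is real by the symmetry of $\zeta$. Let $\omega=\zeta'+i\zeta$, where $\zeta'$ is an independent standard Gaussian. Rotation invariance gives $\mathbb E\omega^j=0$ for $j\ge1$, so
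$$\mathbb E\,\psi(v+\sigma\zeta')=\mathbb E\,P(v+\sigma\omega)=P(v).$$
The Chebyshev recurrence gives $|C_k(y)|\le(1+2|y|)^k$ for complex $y$. Hence $|P(y)|\le(3+4|y|/W)^k$ once $W\le1$. Also $\mathbb E|\omega|^{2k}=2^kk!\le(2k)^k$. The inequalities of Jensen and Minkowski now give $\mathbb E\,\psi(v+\sigma\zeta')^2\le V^2$ for $|v|\le2$.

**The regret.** Let $\mathbf h^*\in H$ be within $\eta$ of $\boldsymbol\theta$. In an accepted round, $\ell_t\in[-\eta,1]$. So $v_t=\mu_t-\ell_t$ satisfies $|v_t|\le2$, and $z_t=P(v_t)$.

If $\mathbf h_t=\mathbf h^*$, then $|\mu_t-\langle\mathbf h^*,\mathbf x_t'\rangle|\le\delta\|\mathbf h^*\|+\eta$. In that case $v_t\in[0,W]$ and $z_t\le0$, so Lemma A.1 applies.

By (1), every accepted round has
$$\mathrm{reg}_t=\max(-\mu_t,0)\le z_t+W/k^2+\eta .$$
In a rejected round, $z_t=0$ and $\mathrm{reg}_t\le1$. While $\mathbf h^*$ survives, every type with $\langle\mathbf h^*,\mathbf x\rangle\ge0$ is accepted, so a rejection costs at most $\eta$. Therefore
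$$\mathbb E\sum_t\mathrm{reg}_t\le\frac{WT}{k^2}+\eta T+\frac T{\log^4T}+2|H|V\sqrt T\log^2T .$$

We may take $|H|\le(3/\eta)^d$, which is polylogarithmic in $T$. With $L=\log T/\log\log T$,
$$V=k^{k/2}e^{O(k)}\le\sqrt T\exp\big(-\tfrac12L\log\log\log T+O(L)\big).$$
So the last three terms are $o(T/L^2)$, and the first is $(2+o(1))\delta T/L^2$. $\square$

## C Proofs from Section 6

### C.1 Proof of Theorem 6.2

Constants may depend on $d$. Take $T$ large enough that $\sqrt\xi\le2\delta$. Note that $T=\xi^{(1-d)/2}$, that $\lambda\le1$, and that $\log Q=O(\log T)$. We show that the regret is $O(\xi T\log T)$.

We may assume $\boldsymbol\theta\ne\mathbf 0$. Let $\mathbf h^*$ be a net point within $\xi/2$ of $\boldsymbol\theta/\|\boldsymbol\theta\|$. Call an acceptance *costly* if its cost $\rho=-r_t$ is at least $\xi$. The other acceptances contribute at most $\xi T$.

A costly acceptance of type $\mathbf x$ with report $\mathbf p$ has
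$$\langle\mathbf h^*,\mathbf p\rangle\le\langle\mathbf h^*,\mathbf x\rangle+\delta\le\delta-\rho+\xi/2\le\delta-\rho/2 .$$
So $\mathbf h^*$ is never deleted. We bound the remaining regret in four parts.

**Rejections.** Suppose $\langle\mathbf h^*,\mathbf x\rangle\ge0$. If $\|\mathbf x\|\le\sqrt\xi$, the report $\mathbf x+(\delta-\langle\mathbf h^*,\mathbf x\rangle)\mathbf h^*$ is reachable and short. If $\mathbf h^*$ has weight at least $Q$, the report $\mathbf x+\delta\mathbf h^*$ is heavy. In either case $\mathbf x$ is accepted.

Thus every rejection with $\langle\mathbf h^*,\mathbf x\rangle\ge\xi$ updates the weight of $\mathbf h^*$, and that weight never exceeds $2Q$. Since $1+y\ge e^{y/2}$ on $[0,1]$, the values $\langle\mathbf h^*,\mathbf x\rangle$ in these rounds sum to at most $2\log(2Q)/\lambda$. A rejection costs at most $\max(\langle\mathbf h^*,\mathbf x\rangle,0)+\xi/2$. All rejections together therefore cost $O(\xi T\log T)$.

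**Costly short reports.** Let $\mathbf h$ certify a short report $\mathbf p$ of cost $\rho\ge\xi$. The component of $\mathbf p$ orthogonal to $\mathbf h$ has norm at most $\sqrt\xi$. Any unit vector $\mathbf h'$ at distance $s\le\sqrt\rho/4$ from $\mathbf h$ then satisfies
$$\langle\mathbf h',\mathbf p\rangle\ge\delta(1-s^2/2)-s\sqrt\xi>\delta-\rho/2,$$
so it is deleted. Choose one certifier for each short report of cost at least $m\ge\xi$. These are $\sqrt m/4$-separated on the sphere, so there are $O(m^{(1-d)/2})$ of them. Summing over dyadic $m\ge\xi$, the total cost is $O(\xi^{(3-d)/2})=O(\xi T)$.

**Reports of cost at least $\sqrt\xi$.** Fix $m\in[\sqrt\xi,1]$ and consider the acceptances of cost at least $m$. For each such round $s$, let $\mathbf p_s$ be the report, $\mathbf h_s$ a certifier, and $\mathbf n_s=\mathbf p_s/\|\mathbf p_s\|$.

For a later such round $t$, the certifier $\mathbf h_t$ survived round $s$. Since $\|\mathbf p_s\|\le2$, this gives $\langle\mathbf h_s-\mathbf h_t,\mathbf n_s\rangle\ge m/4$. Consequently the cap
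$$\{\mathbf y\in B(\mathbf h_s,1):\langle\mathbf y-\mathbf h_s,\mathbf n_s\rangle>1-m/4\}$$
is disjoint from $B(\mathbf h_t,1)$. The caps are therefore pairwise disjoint. Each lies in $B(\mathbf 0,2)$ and has volume $\Omega(m^{(d+1)/2})$, so there are $O(m^{-(d+1)/2})$ of them. Summing over dyadic $m\ge\sqrt\xi$, the total cost is $O(\xi^{(1-d)/4})=O(\sqrt T)$. This is $O(\xi T)$ because $d\ge5$.

**Costly heavy reports of cost below $\sqrt\xi$.** Each of these deletes weight at least $Q$, so it suffices to bound the weight ever created. Consider a rejected type $\mathbf x$ with $\|\mathbf x\|>\sqrt\xi$. For $m\in[\xi,1]$, let $S_m$ be the set of survivors with $m\le\langle\mathbf h,\mathbf x\rangle<2m$, and let $q_m$ be its weight before the update.

If $\mathbf h\in S_m$ and the unit vector $\mathbf u$ is within $\sqrt m$ of $\mathbf h$, then
$$\langle\mathbf h,\mathbf x+\delta\mathbf u\rangle\ge m+\delta(1-m/2)\ge\delta,\qquad\frac{|\langle\mathbf u,\mathbf x\rangle|}{\|\mathbf x\|}\le\frac{2m}{\sqrt\xi}+\sqrt m\le\frac{3m}{\sqrt\xi}.$$
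Since $\mathbf x$ was rejected, no report $\mathbf x+\delta\mathbf u$ is heavy. By the first inequality, the members of $S_m$ within $\sqrt m$ of any given $\mathbf u$ have total weight below $Q$. By the second, there are no such members unless $\mathbf u$ lies in a slab of spherical measure $O(m/\sqrt\xi)$.

A spherical cap of radius $\sqrt m$ has measure $\Omega(m^{(d-1)/2})$. Integrating over $\mathbf u$ gives
$$q_m\,m^{(d-1)/2}=O(Qm/\sqrt\xi).$$
The weight added to $S_m$ is thus at most
$$2\lambda mq_m=O\big(\lambda Q\,m^{(5-d)/2}\xi^{-1/2}\big)=O\big(\lambda Q\,\xi^{(4-d)/2}\big),$$
where we used $d\ge5$ and $m\ge\xi$.

The initial weight is $Q$. Summing over $O(\log T)$ dyadic scales and $T$ rounds, the total weight ever present is $O(Q\,\xi^{(2-d)/2}\log T)$. Hence there are $O(\xi^{(2-d)/2}\log T)$ costly heavy reports. Those of cost below $\sqrt\xi$ contribute $O(\xi^{(3-d)/2}\log T)=O(\xi T\log T)$.

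Adding the four parts and substituting $\xi T=T^{(d-3)/(d-1)}$ completes the proof. $\square$
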